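\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cmid}{\,|\,}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aff}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\probit}{probit}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{exmp}{Example}
\renewcommand{\theexmp}{R\arabic{exmp}}

\title{Overlapping Causal Margins:\\ Coherence, Parameterization and Exact Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
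\maketitle

\begin{abstract}
Marginal structural models for dynamic regimes, history-adjusted models and natural effect models each prescribe several averages of one outcome regression, taken over overlapping populations. These prescriptions can contradict each other, and they lie outside the frugal parameterization of Evans and Didelez.

We extend that parameterization to any finite collection of overlapping margins, for outcome densities that are bounded above and below. The margins may be conditional on continuous effect modifiers, subject to positivity and bounded pairwise dependence. Given the law of the past, the attainable margins and a generalized odds ratio are global, smooth and variation independent coordinates. We also determine where singularities can arise when the past varies.

For discrete effect modifiers we simulate from these models exactly, using only draws from the past and from a reference law for the outcome. The expected cost is polynomial in the number of margins and in two known bounds, one on the log-density terms (exponentiated) and one on the conditioning of the weights. Finally, for threshold rules that start treatment at one of $T$ visits, we show that a sequence of outcome laws arises from some covariate process if its length in total variation is at most $T-1$, and only if that length is at most $T$. Both constants are sharp.
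\end{abstract}

\section{Introduction}

A marginal causal model describes the outcome under several interventions at once. If the interventions are distinct static treatment sequences, then no subject follows more than one of them. Each causal distribution then depends on its own part of the outcome regression, and the distributions can be chosen separately. For many widely used models this is false.

\begin{exm} \label{exm:two}
Let $L$ be a binary covariate with $P(L=1)=p$, and let $Y$ be a binary outcome. Compare the regimes `never treat' and `treat if $L=1$', whose risks are $\pi_1$ and $\pi_2$. An untreated subject with $L=0$ follows both, so $|\pi_1-\pi_2|\leq p$. Even when this inequality holds, we cannot build a joint distribution one regime at a time, because the two constructions must agree on the risk when $L=0$.
\end{exm}

With thirty regimes and monthly visits, the pattern of overlap is far more complicated. We would like to know which specifications are coherent, what remains to be specified once they are fixed, and how to simulate from the result.

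\citet{ed24} answer these questions for margins that do not overlap. Their \emph{frugal parameterization} has three pieces: the law of the past, the causal margin, and a measure of dependence. They identify three problems that it does not cover, namely history-adjusted marginal structural models, mediation, and contrasts between interventional and observational distributions. As we explain below, each of these is a problem of overlapping margins, and so is a marginal structural model for dynamic regimes.

\subsection{Contribution of this Paper}

We treat these four problems together.

Theorem \ref{thm:main} gives the parameterization. Among outcome densities that are bounded above and below, every attainable collection of margins can be combined with every bounded generalized odds ratio, in exactly one way, and the correspondence is smooth in both directions. The null hypothesis of equal margins is always attainable, so there is no g-null paradox. Continuous effect modifiers are allowed under Assumptions A1 and A2 below. The set of attainable margins depends on the past, which Example \ref{exm:two} shows to be unavoidable. Proposition \ref{prop:sing} shows that singularities occur only at those pasts for which the weights defining the margins are linearly dependent.

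Theorem \ref{thm:sim} gives an exact sampler when the effect modifiers are discrete. The outcome regression solves a system of integral equations involving the law of the past. We sample from it without solving that system, using finitely many simulated histories. Given bounds on the density, the odds ratio and the conditioning of the weights, the expected number of histories does not depend on their length or dimension.

Theorem \ref{thm:thr} gives explicit conditions for coherence in the case of rules that start treatment when a marker first falls below a threshold.

\subsection{Existing Work}

Marginal structural models for dynamic regimes were developed by \citet{vp07} and \citet{orr10}, and \citet{cain10} apply them to threshold rules. History-adjusted models are due to \citet{vpj05}; \citet{rhr07} showed that they can be self-contradictory. Natural effect models are due to \citet{lange12}. Recent algorithms for simulating from a prescribed marginal structural model concern static regimes. That of \citet{sk24} uses Monte Carlo estimates of the distribution of a risk score, while that of \citet{lin25} is exact and uses pair copulas. We know of no general method for prescribed overlapping margins.

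On finite state-spaces, Theorem \ref{thm:main} is an instance of the mixed parameterization of an exponential family \citep{csiszar75,bn78}, which is also the basis of the marginal models of \citet{br02}. The difficulty on general spaces is to show that the multipliers exist and are bounded. \citet{cl20} do so when the one-variable margins of a joint density are prescribed. We follow their plan of combining local inversion with a bound on all solutions. Existence under finitely many conditional moment constraints is studied in entropic martingale transport \citep{nw24,cms25}, and is close to our case of discrete modifiers. Continuous modifiers impose infinitely many constraints at each outcome value, in a pattern that is not decomposable; Lemma \ref{lem:bound} deals with this.

Exact simulation from draws of an unknown law is the subject of the Bernoulli factory literature \citep{ko94,np05,kkls25}, which mostly concerns functions of finitely many probabilities. General debiasing methods \citep{rg15} can give negative estimates \citep{jt15}, and these cannot serve as acceptance probabilities. We obtain positive estimates from the transition function of the Fleming--Viot process \citep{eg93}. For a different connection between Bernoulli factories and population genetics, see \citet{kls23}.

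\medskip

Section \ref{sec:setup} sets out the framework and Section \ref{sec:main} proves the parameterization. Section \ref{sec:sim} concerns sampling, Section \ref{sec:thr} concerns threshold regimes, and Section \ref{sec:disc} concludes. We take the usual conditions for causal identification as given.

\section{Overlapping Margins} \label{sec:setup}

Let $H$ be the history of covariates and treatments, and let $Y$ be an outcome measured afterwards. All spaces are standard Borel. We fix a probability law $P$ for $H$, chosen below to suit the causal model, and a reference probability law $\nu$ for $Y$ that is not a point mass. Until Section \ref{sec:sim}, $\E$ denotes expectation under $P$, and statements about functions hold almost everywhere. Write $L^\infty=L^\infty(P\otimes\nu)$ and $\bar f=\int f\,d\nu$. The outcome regressions we consider are
\[
\Q=\{q(y\cmid h):\ \log q\in L^\infty,\ \bar q=1\}.
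\]

\subsection{Cognate Distributions}

A \emph{margin} is specified by a weight $\varphi_j(h)\in[0,1]$ and an effect modifier $V_j=V_j(h)$, which may be constant. Its density is
\begin{equation} \label{eqn:margin}
\rho_j(y\cmid v)=\frac{\E[\varphi_j\,q(y\cmid H)\mid V_j=v]}{\kappa_j(v)},
\qquad \kappa_j(v)=\E[\varphi_j\mid V_j=v],\qquad j=1,\ldots,m.
\end{equation}
Each $\rho_j$ is a reweighted average of $q$, or a cognate distribution in the terminology of \citet{ed24}.

\begin{exmp}[Dynamic regimes] \label{exm:dyn}
Take $m$ deterministic regimes for a discrete treatment. Let $\varphi_j(h)$ indicate that $h$ follows regime $j$, and let $V_j$ be constant. To draw from $P$, choose a regime uniformly, simulate a history under it, and keep that history with probability $1/\sum_j\varphi_j(h)$. The laws of $H$ under two regimes coincide on the histories that follow both. Hence $P(\cdot\mid\varphi_j=1)$ is the law of $H$ under regime $j$, and (\ref{eqn:margin}) is the g-formula. Histories that follow no regime are unconstrained.
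\end{exmp}

\begin{exm}[History-adjusted models]
Fix a treatment sequence $(a_1,\ldots,a_T)$; different sequences do not overlap and are handled separately. Let $P$ be the law of the covariates $L_1,\ldots,L_T$ under this intervention. Let $V_t$ be a summary of $L_1,\ldots,L_t$, such as the current value of a marker, and let
\[
\varphi_t=\prod_{s<t}p(a_s\cmid \ell_1,\ldots,\ell_s,a_1,\ldots,a_{s-1}).
\]
Then $\rho_t(y\cmid v)$ is the outcome density under an intervention on $a_t,\ldots,a_T$, among subjects who have $V_t=v$ and were observed to receive $a_1,\ldots,a_{t-1}$.
\end{exm}

\begin{exm}[Mediation] \label{exm:med}
Fix a level $a$ of a treatment with finitely many levels, and let $H=(Z,M)$ consist of baseline covariates and a mediator. Let $P$ be the average over $a'$ of the laws $p(z)\,p(m\cmid a',z)$, and put $\varphi_{a'}=p(m\cmid a',z)/\sum_{a''}p(m\cmid a'',z)$. Then $\rho_{a'}$ is the density of the nested counterfactual $Y(a,M(a'))$.
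\end{exm}

The interventional and observational laws of $Y$ at a treatment level $x$ form a fourth example, with $H=Z$, $\varphi_1=1$ and $\varphi_2=p(x\cmid z)$.

We assume that the following hold for some $\delta>0$.
\begin{enumerate}[{A}1.]
\item $\E[\varphi_j^2\mid V_j]\geq\delta$ for each $j$.
\item For $i\neq j$, the law of $(V_i,V_j)$ has a density at most $1/\delta$ with respect to the product of its margins.
\end{enumerate}
Both are automatic if each $V_j$ takes finitely many values and every $\kappa_j(v)$ is positive. A continuous baseline covariate that is shared by all the margins violates A2, but we can then work within each of its strata.

\subsection{The Association Parameter}

For $b=(b_1,\ldots,b_m)$, where $b_j$ is a function of $V_j$, define
\[
Sb=\sum_j\varphi_j\,b_j(V_j),\qquad (S^*f)_j(v)=\E[\varphi_jf\mid V_j=v],\qquad \Gamma=S^*S .
\]
Norms of $b$ are taken on the disjoint union of the ranges of the $V_j$, each with its law under $P$. Thus $S^*$ is the adjoint of $S$. If a function also depends on $y$, then these operators act with $y$ held fixed. In this notation (\ref{eqn:margin}) reads $\kappa\rho=S^*q$.

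The linear dependencies among the weights form the space $\K=\{b\in L^2:Sb=0\}$. The margins of any $q\in\Q$ lie in the affine space
\[
\Aff=\{\rho \text{ bounded}:\ \bar\rho_j=1\text{ for all }j,\ \ (\kappa\rho)(y\cmid\cdot)\perp\K\text{ for all }y\},
\]
to which we give the supremum norm. We write $\R\subseteq\Aff$ for the set of margins of members of $\Q$, and call these \emph{attainable}.

\begin{dfn}
Let $\N\subseteq L^\infty$ consist of the functions
\[
a(h)+\sum_j\varphi_j(h)\,b_j(V_j(h),y),\qquad a,b\text{ bounded}.
\]
The \emph{generalized log odds ratio} of $q$ is the class of $\log q$ in $L^\infty/\N$.
\end{dfn}

For one margin with $\varphi_1=1$ and $V_1$ constant, $\N$ consists of the functions $a(h)+b(y)$, and we recover the usual log odds ratio between $H$ and $Y$. In Example \ref{exm:dyn} with a binary outcome, fixing this parameter amounts to taking any bounded logistic predictor and adding one unknown intercept for each regime that the subject follows.

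\section{Main Result} \label{sec:main}

\begin{thm} \label{thm:main}
Suppose that A1 and A2 hold.
\begin{enumerate}[(i)]
\item For each $\rho\in\R$ and each $c\in L^\infty$, exactly one $q\in\Q$ has margins $\rho$ and satisfies $\log q-c\in\N$.
\item The space $\N$ is closed, and the map taking $q$ to its margins and its generalized log odds ratio is a smooth diffeomorphism from $\Q$ onto $\R\times(L^\infty/\N)$.
\item The set $\R$ is convex and open in $\Aff$. It contains every null specification $\rho_j(y\cmid v)=\rho_0(y)$ in which $\rho_0$ is a density with bounded logarithm.
\end{enumerate}
\end{thm}

The proof uses three lemmas. In this section, constants $C$ may change from line to line and may depend on $P$, the weights and the modifiers. The first lemma uses a compactness argument familiar from additive models \citep{bf85}.

\begin{lem} \label{lem:gram}
The space $\K$ is finite-dimensional and consists of bounded functions. The generalized inverse $\Gamma^+$, which vanishes on $\K$, is bounded in the $L^p$ norms for $p=1,2,\infty$. In particular, $\|b\|_p\leq C\|Sb\|_p$ whenever $b\perp\K$.
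\end{lem}

\begin{proof}
Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ multiplies $b_j$ by $\E[\varphi_j^2\mid V_j]\in[\delta,1]$. By A2, $\Gamma_1$ is an integral operator with a kernel bounded by $1/\delta$. It is therefore compact on $L^2$ and bounded from $L^1$ to $L^\infty$. The Fredholm alternative shows that $\K=\ker\Gamma$ is finite-dimensional and that $\Gamma^+$ is bounded on $L^2$.

The identity $b=\Gamma_0^{-1}(\Gamma b-\Gamma_1b)$ gives $\|b\|_\infty\leq C(\|\Gamma b\|_\infty+\|b\|_2)$. Hence the members of $\K$ are bounded, the projection onto $\K^\perp$ is bounded on $L^\infty$, and so is $\Gamma^+$. Since $\Gamma^+$ is self-adjoint, the bound in $L^1$ follows by duality. Finally, $b=\Gamma^+S^*Sb$ for $b\perp\K$.
\end{proof}

Let $\N_2$ be defined in the same way as $\N$, but with square-integrable $a$ and $b$. The orthogonal projection of $L^2(P\otimes\nu)$ onto $\N_2$ is
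\begin{equation} \label{eqn:proj}
\Pi f=\bar f+S\Gamma^+S^*(f-\bar f).
\end{equation}
By Lemma \ref{lem:gram}, $\Pi$ is also a bounded projection of $L^\infty$ onto $\N$, so $\N$ is closed. We always write $n\in\N_2$ as $a+Sb$ in the way given by (\ref{eqn:proj}), so that
\[
a=\bar n,\qquad \bar b=0,\qquad b(\cdot,y)\perp\K .
\]
For each $j$ we split $n=n_j+r_j$, where $n_j=a+\varphi_jb_j$ and $r_j=\sum_{i\neq j}\varphi_ib_i$. The \emph{slice} at $(j,v)$ is the measure $P(\cdot\mid V_j=v)\otimes\nu$. By A2,
\begin{equation} \label{eqn:rest}
\E\big[\,|r_j(H,y)|^p\mid V_j=v\big]\leq C\|b(\cdot,y)\|_p^p,\qquad p=1,2 .
\end{equation}

\begin{lem} \label{lem:linear}
Let $1/D\leq g(h,y)\leq D$. Then $L_gu=\Pi(gu)+(I-\Pi)u$ is invertible on $L^\infty$, and the norm of its inverse has a bound that depends on $g$ only through $D$.
\end{lem}

\begin{proof}
Let $\Pi_g$ be the orthogonal projection onto $\N_2$ for the inner product weighted by $g$. We first show that it is bounded on $L^\infty$. Take $|f|\leq1$ and $n=\Pi_gf=a+Sb$. The normal equations are
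\begin{equation} \label{eqn:normal}
\int g\,(n-f)\,d\nu=0,\qquad S^*\{g\,(n-f)\}=0 .
\end{equation}
We have $\|a\|_2\leq\|n\|_2\leq C$. For fixed $y$, the second equation says that $Sb(\cdot,y)$ is a weighted projection of $f(\cdot,y)-a$. Hence $\|b(\cdot,y)\|_2\leq C$, uniformly in $y$.

On the slice at $(j,v)$, the equations (\ref{eqn:normal}) give $\iint g\,n_j^2=\iint g\,n_j(f-r_j)$. By (\ref{eqn:rest}), the $L^2$ norm of $n_j$ on this slice is at most $C$. Since $a=\bar n_j$, we obtain $\E[a^2\mid V_j=v]\leq C$. The second normal equation can be written
\[
b_j(v,y)\,\E[g\varphi_j^2\mid V_j=v]=\E[g\varphi_j(f-a-r_j)\mid V_j=v],
\]
so $|b_j|\leq C$ by A1. The first normal equation then gives $|a|\leq C$.

Given $s\in L^\infty$, put $s'=(I-\Pi)s$. Then $u=s'+\Pi_g(s/g-s')$ solves $L_gu=s$. If $L_gu=0$, then $u\in\N$ and $\iint gu^2=0$, so the solution is unique.
\end{proof}

The next lemma is the main step. It shows that a solution cannot degenerate as the odds ratio moves through a bounded set.

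\begin{lem} \label{lem:bound}
Suppose that $q,q_0\in\Q$ have the same margins, that $\log q=c+n$ with $n\in\N$, and that $|c|,|\log q_0|\leq R$. Then $|\log q|\leq C$, where $C$ depends on $q$, $q_0$ and $c$ only through $R$.
\end{lem}

\begin{proof}
Write $n=a+Sb$. Two facts hold both under $P\otimes\nu$ and on each slice. First, $\iint q\log q\geq0$. Second, since $\iint q_0(\log q)_+\leq e^R\iint q=e^R$ and $q_0\geq e^{-R}$,
\begin{equation} \label{eqn:lone}
\text{a lower bound on }\iint q_0\log q\text{ gives an upper bound on }\iint|\log q| .
\end{equation}

\emph{Step 1: bounds on $a$.} We have $a=\int(\log q-c)\,d\nu$, so $a\leq R$ by Jensen's inequality. Equality of the margins gives
\[
\iint q_0\,n=\iint q\,n=\iint q\,(\log q-c)\geq-R .
\]
Thus $\iint q_0\log q\geq-2R$, and (\ref{eqn:lone}) gives $\E|a|\leq C$.

\emph{Step 2: a bound for each $y$.} Fix $y$ and put $t=Sb(\cdot,y)$, so that $\E[tq]=\E[tq_0]$. We have $e^{-R+a+t}\leq q\leq e^{2R+t}$ and $te^t\geq-1$. Therefore
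\[
e^{-R}\,\E t_-+\E\big[t_+(e^{-R+a+t}-e^R)\big]\leq e^{2R}.
\]
The factor multiplying $t_+$ is at least $1$ when $t\geq2R+1+|a|$, and is always at least $-e^R$. The integrand of the second term is therefore at least $t_+-(1+e^R)(2R+1+|a|)$. Step 1 now gives $\E|t|\leq C$, and Lemma \ref{lem:gram} gives $\|b(\cdot,y)\|_1\leq C$, uniformly in $y$.

\emph{Step 3: a one-sided bound on $b$.} Put $\alpha_j(v)=\E[\,|a|\mid V_j=v]$, and note that $\E\alpha_j(V_j)\leq C$. Jensen's inequality applied to (\ref{eqn:margin}) gives
\[
\E[\varphi_j\log q\mid V_j=v]\leq\kappa_j(v)\log\rho_j(y\cmid v)\leq R .
\]
Substitute $\log q=c+a+\varphi_jb_j+r_j$, and use A1, (\ref{eqn:rest}) and Step 2. This gives
\begin{equation} \label{eqn:upper}
b_j(v,y)\leq C\{1+\alpha_j(v)\},
\end{equation}
where the right-hand side does not depend on $y$.

\emph{Step 4: a bound on each slice.} Equality of the $j$th margins gives $\iint q_0n_j=\iint qn_j$ on the slice at $(j,v)$. By (\ref{eqn:upper}), the identity $\bar q=1$, and A2,
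\[
\iint q\,n_j=\iint q\,(\log q-c-r_j)\geq-R-C\sum_{i\neq j}\E[1+\alpha_i(V_i)\mid V_j=v]\geq-C .
\]
Also $\iint|r_j|\leq C$ on this slice, by (\ref{eqn:rest}) and Step 2. Hence $\iint q_0\log q\geq-C$ there, and (\ref{eqn:lone}) gives $\alpha_j(v)\leq C$.

\emph{Step 5: conclusion.} Now (\ref{eqn:upper}) gives $b_j\leq C$ for all $j$, and so $q\leq Ce^{\varphi_jb_j}$. Where $b_j<0$, it follows that
\[
\delta e^{-R}\leq\kappa_j\rho_j\leq C\sup_{x\geq0}xe^{xb_j}\leq C/|b_j| .
\]
Thus $|b|\leq C$, and $\bar q=1$ then gives $|a|\leq C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define a smooth map on $L^\infty$ by $\Psi(f)=\Pi e^f+(I-\Pi)f$. Its derivative is $L_{e^f}$, and
\[
\Psi(f)-\Psi(f')=L_g(f-f'),\qquad g=\int_0^1e^{tf+(1-t)f'}dt .
\]
By Lemma \ref{lem:linear}, $\Psi$ is a diffeomorphism onto an open set, and its inverse is Lipschitz on the image of any bounded set.

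For $\rho\in\Aff$, put $n_\rho=1+S\Gamma^+(\kappa\rho-\kappa)$. Then $\bar n_\rho=1$ and $S^*n_\rho=\kappa\rho$, because $\kappa=S^*1$ is orthogonal to $\K$. Applying $\Pi$ to a function changes neither its $\nu$-integral nor its image under $S^*$. Together with (\ref{eqn:proj}), this shows that $\Pi e^f=n_\rho$ if and only if $e^f$ belongs to $\Q$ and has margins $\rho$. The problem in (i) is therefore to solve
\begin{equation} \label{eqn:solve}
\Psi(\log q)=n_\rho+(I-\Pi)c .
\end{equation}
Uniqueness, smoothness and the openness of $\R$ all follow.

For existence, take $q_0\in\Q$ with margins $\rho$, and replace $c$ by $c_t=(1-t)\log q_0+tc$. The set of $t\in[0,1]$ for which (\ref{eqn:solve}) is soluble is open and contains $0$. By Lemma \ref{lem:bound} the solutions $\log q$ are uniformly bounded, so they are Lipschitz in $t$. The set is therefore also closed, and it contains $1$. This proves (i) and (ii).

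Finally, $\R$ is a linear image of the convex set $\Q$, and $q(y\cmid h)=\rho_0(y)$ attains the null specification.
\end{proof}

We now allow the past to vary with a Euclidean parameter $\theta$. Suppose that $\log(dP_\theta/dP_{\theta_0})$ and the weights $\varphi_j^\theta$ are smooth functions of $\theta$ with values in $L^\infty(P_{\theta_0})$. Suppose also that the $V_j$ are fixed, and that A1 and A2 hold for each $\theta$. We say that the margins are \emph{regular} at $(\theta,q)$ if the derivative of $(\theta,q)\mapsto\rho$ maps onto the space of bounded families with zero $\nu$-integrals.

\begin{prop} \label{prop:sing}
The margins are regular at $(\theta_0,q)$ for every $q\in\Q$ if and only if $\K=\{0\}$ at $\theta_0$. In that case $q$ is a jointly smooth function of $(\theta,\rho,c)$ near each point with $\theta=\theta_0$ and $\rho\in\R$.
\end{prop}

\begin{proof}
Suppose that $\K=\{0\}$. Regularity follows from Theorem \ref{thm:main}. The operator $\Gamma$ is invertible on bounded functions at $\theta_0$, and hence also nearby. So $\Pi$ and $n_\rho$ are smooth in $\theta$, and the implicit function theorem applies to (\ref{eqn:solve}).

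Conversely, let $0\neq\beta\in\K$, and consider $\langle\beta,\kappa\rho\rangle$ with $\kappa$ and the inner product fixed at their values under $\theta_0$. At $\theta_0$ this vanishes for every $q$. If $q$ does not depend on $h$, then $\rho$ does not depend on $\theta$. At such a $q$, the derivative of this non-trivial linear function of $\rho$ is zero in every direction.
\end{proof}

For a binary treatment in Example \ref{exm:med}, $\K\neq\{0\}$ means that treatment does not alter the law of the mediator. For the comparison of interventional and observational laws, it means that $p(x\cmid z)$ is constant in $z$. This accounts for the singularities noted by \citet{ed24}. When the past is held fixed, Theorem \ref{thm:main} applies even at these points, and the dependencies appear as the linear equations that define $\Aff$.

\begin{rmk}
Call a specification \emph{coherent} with a given past if it arises from some outcome kernel, not necessarily one in $\Q$. For constant modifiers, this means that the outcome laws are a garbling of the laws $\varphi_jP/\kappa_j$, in the sense of \citet{blackwell53}. If $Y$ takes finitely many values, all charged by $\nu$, then $\R$ is the interior in $\Aff$ of the coherent set. Indeed, an interior point is a proper mixture of a coherent point with the null $\rho_0=1$, and the corresponding mixture of kernels lies in $\Q$.

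For instance, take a binary treatment and outcome in Example \ref{exm:med}, with no covariates and $M\mid a'\sim N(a'\eta,1)$, where $\eta\neq0$. By the Neyman--Pearson lemma, the risks $\pi_{a0}$ and $\pi_{a1}$ are attainable if and only if $|\probit\pi_{a1}-\probit\pi_{a0}|<|\eta|$.
\end{rmk}

\section{Sampling from a Model with Overlapping Margins} \label{sec:sim}

To generate an observation, we draw a history $h$ from the observational law and then draw $Y$ from $q(\cdot\cmid h)$. Only the second step is difficult.

In this section the modifiers take finitely many values. By counting each stratum as a separate margin, we may take them to be constant. Then $\Gamma=\int\varphi\varphi^TdP$ is an $m\times m$ matrix, and the solution in Theorem \ref{thm:main} is
\begin{equation} \label{eqn:q}
q(y\cmid h)=\exp\{c(h,y)+a(h)+\varphi(h)^Tb(y)\},\qquad \bar b=0 .
\end{equation}
We define $a(h)$ for every $h$ by normalization. After removing linearly dependent weights, we assume the following.

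\begin{enumerate}[{A}1.]
\addtocounter{enumi}{2}
\item Numbers $B\geq2$ and $\gamma\in(0,1]$ are known such that $|c|\leq\log B$, $|\log q|\leq\log B$ and $\Gamma\succeq\gamma I$.
\end{enumerate}

Such numbers exist for every attainable $\rho$ and bounded $c$. The algorithm may evaluate $c$, $\varphi$ and $\rho$, and may draw from $P$ and $\nu$. It is given no other information about $P$.

\begin{thm} \label{thm:sim}
Under A3 there is an algorithm which, given $h$, returns an exact draw from $q(y\cmid h)\,\nu(dy)$. Its expected numbers of draws, function evaluations and real arithmetic operations are at most $(mB/\gamma)^{C_0}$, for an absolute constant $C_0$.

With the same bound on the expected number of draws, for each $h$ and almost every $y$ there is an unbiased estimator of $q(y\cmid h)$ that takes values in $[1/(6B),3B]$.
\end{thm}

\begin{exmp}
In Example \ref{exm:dyn}, suppose that under each regime the history has probability at least $p$ of following no other regime. These histories alone show that $\Gamma\succeq(p/m)I$. The expected number of covariate paths needed for one exact observation is then polynomial in $mB/p$, whatever the number of visits. No covariate density or inverse probability weight is evaluated.
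\end{exmp}

\subsection{Removing the Bias of a Smooth Estimator}

Let $F(x_1,\ldots,x_n;w)$ be a measurable statistic of a weighted sample, defined for all $n$ and all $w$ in the closed probability simplex. We require $F$ to be smooth in $w$, invariant under permutations of the pairs $(x_i,w_i)$, and unchanged when a point of weight zero is deleted. Partial derivatives $\partial_i=\partial/\partial w_i$ refer to the extension obtained by normalizing $w$. The Wright--Fisher operator is
\[
\A=\sum_iw_i\,\partial_i^2-\sum_{i,j}w_iw_j\,\partial_i\partial_j .
\]
It involves only directions tangent to the face of the simplex that contains $w$, so $\A F$ is again a statistic of this kind.

By induction with the product rule, $\A^kF$ is a linear combination, not depending on $n$, of terms
\begin{equation} \label{eqn:terms}
\sum_{i_1,\ldots,i_p}w_{i_1}\cdots w_{i_p}\,\partial_{i_1}^{e_1}\cdots\partial_{i_p}^{e_p}F,\qquad e_1+\cdots+e_p\leq2k .
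\end{equation}
Indeed, differentiating a weight removes it and identifies its index with another that still carries a weight. Each term is the expectation of one partial derivative, at indices drawn independently from $w$.

Let $N_t$ be the pure death process that starts from infinity and moves from $n$ to $n-1$ at rate $n(n-1)$. Up to a change of time scale, it counts the blocks of the coalescent \citep{kingman82}.

\begin{prop} \label{prop:debias}
Let $X_1,X_2,\ldots$ be independent and identically distributed, and let $W^n$ be independent of them and uniform on the simplex with $n$ vertices. Write $U_nF=\E F(X_1,\ldots,X_n;W^n)$. Suppose that $F$ and its partial derivatives of order at most eight are bounded uniformly in $n$, and that $U_nF\to F_\infty$.

Let $\tau$ have a Gamma distribution with shape $4$ and rate $\lambda$, independently of the death process, and put $N=N_\tau$. Then
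\[
\E\big[U_N(1-\A/\lambda)^4F\big]=F_\infty,\qquad \E(N-1)^3\leq5\lambda^3 .
\]
\end{prop}

\begin{proof}
Let $n\geq2$, and let $\widetilde W$ be uniform on a uniformly chosen facet of the simplex. We claim that for smooth $J$,
\begin{equation} \label{eqn:facet}
\E\,\A J(W^n)=n(n-1)\{\E J(\widetilde W)-\E J(W^n)\}.
\end{equation}
Polynomials are dense in $C^2$, so it suffices to take $J=\prod_iw_i^{e_i}$. Let $d=\sum e_i$, and let $z$ be the number of zero exponents. The Dirichlet moment formula gives
\[
\frac{\E\,\A J(W^n)}{\E J(W^n)}=(n+d-1)(d-n+z)-d(d-1)=(n+d-1)z-n(n-1)
\]
and $\E J(\widetilde W)/\E J(W^n)=z(n+d-1)/\{n(n-1)\}$. This proves (\ref{eqn:facet}).

It follows that $U_n\A^{k+1}F=n(n-1)(U_{n-1}\A^kF-U_n\A^kF)$, with both sides zero for $n=1$. The right-hand side is the generator of $N_t$ applied to the sequence $U_n\A^kF$. Put $g_k(t)=\E[U_{N_t}\A^kF]$, which is bounded for $k\leq4$ by (\ref{eqn:terms}). Given $N_s$ for some $s>0$, the process has a finite state-space. The forward equation therefore gives $g_k'=g_{k+1}$ on $(0,\infty)$, for $k\leq3$. Also $g_0(0+)=F_\infty$.

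If $\sigma$ is exponential with rate $\lambda$, and $g$ and $g'$ are bounded, then integration by parts gives $\E(g-g'/\lambda)(s+\sigma)=g(s+)$. Applying this four times proves the first assertion.

For the second, start the process at a finite state and let $x(t)=\E(N_t-1)^3$. The generator gives $x'\leq-\E(N_t-1)^4\leq-x^{4/3}$, so $x(t)\leq27/t^3$. This bound passes to the process started from infinity, and $\E\tau^{-3}=\lambda^3/6$.
\end{proof}

When $\lambda$ is large, $(1-\A/\lambda)^4F$ is close to $F$ for \emph{every} sample. The correction therefore removes all of the bias while preserving positivity.

\subsection{An Estimator That Always Exists}

We cannot take $F$ to be the plug-in version of (\ref{eqn:q}). The prescribed margins may be incoherent with an empirical law, and the empirical version of $\Gamma$ may be singular. We therefore modify the equations in a way that has no effect at the true law.

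Put $R=\log B$. Let $s$ be a smooth function with $s(t)=t$ for $|t|\leq R$, with $|s|\leq R+1$ and $0\leq s'\leq1$, and with derivatives bounded independently of $R$. Define
\[
G(t)=e^{s(t)}+t-s(t).
\]
Then $G=\exp$ on $[-R,R]$, and $1/(eB)\leq G'\leq eB$ everywhere.

Fix a smooth $f:\mathbb{R}\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[0,1/2]$. For a law $P'$ with Gram matrix $\Gamma'$, let $\chi=\gamma\tr f(\Gamma'/\gamma)$. We always have $\Gamma'+\chi I\succeq(\gamma/2)I$, and $\chi=0$ when $P'=P$.

Given laws $P'$ and $\nu'$, write $u=(a,b)$ and $\psi=c+a+\varphi^Tb$. Consider the system $\Phi(u)=0$ with components
\begin{equation} \label{eqn:system}
\begin{aligned}
\Phi_0(h)&=\int G(\psi)\,d\nu'-1,\\
\Phi_j(y)&=\int\varphi_j\Big\{G(\psi)-\frac{\rho_j(y)}{\int\rho_j\,d\nu'}\Big\}dP'+\chi\,b_j(y)+\int b_j\,d\nu',\qquad j=1,\ldots,m .
\end{aligned}
\end{equation}
At $(P,\nu)$ it is solved by the pair $(a,b)$ in (\ref{eqn:q}). Note that $1/B\leq\rho_j\leq B$, by A3.

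\begin{proof}[Proof of Theorem \ref{thm:sim}]
Below, $K$ denotes a quantity that is at most a fixed power of $mB/\gamma$, and may change from line to line. Fix $(h,y)$. Given points $x_i=(h_i,y_i)$ and weights $w$, take $P'=\sum w_i\delta_{h_i}$ and $\nu'=\sum w_i\delta_{y_i}$. We impose (\ref{eqn:system}) at $h,h_1,\ldots,h_n$ and at $y,y_1,\ldots,y_n$. The norm $\|\cdot\|_2$ now refers to $P'$ and $\nu'$.

\emph{Stability.} Both the derivative of $\Phi$ and the difference $\Phi(u)-\Phi(u')$ are given by an operator of the form
\[
\Lambda(a,b)=\Big(\int g\,(a+\varphi^Tb)\,d\nu',\ \ \int\varphi\,g\,(a+\varphi^Tb)\,dP'+\chi b+\int b\,d\nu'\Big),
\]
where $1/(eB)\leq g\leq eB$. Writing $b_0=\int b\,d\nu'$, we have
\begin{equation} \label{eqn:coercive}
\begin{aligned}
\langle u,\Lambda u\rangle&=\iint g\,(a+\varphi^Tb)^2\,dP'd\nu'+\chi\|b\|_2^2+|b_0|^2\\
&\geq\frac{\gamma}{2eB}\big(\|a+\varphi^Tb_0\|_2^2+\|b\|_2^2\big)\geq\|u\|_2^2/K .
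\end{aligned}
\end{equation}
At any one history, the first component of $\Lambda u$ is $a$ times a number that is at least $1/K$, plus a term bounded by $K\|u\|_2$. At any one outcome, the second component is $b$ times a matrix $\int g\varphi\varphi^TdP'+\chi I\succeq I/K$, plus a similar term. Hence, at each history or outcome $\xi$ in our finite list,
\begin{equation} \label{eqn:stable}
|u(\xi)|\leq K\{|\Lambda u(\xi)|+\|\Lambda u\|_2\}.
\end{equation}
So $\Phi$ is injective and its range is both open and closed, which means that it has exactly one zero. Comparison with $u=0$ shows that this zero has supremum norm at most $K$. We use it to define
\[
F(x_1,\ldots,x_n;w)=\exp s\{\psi(h,y)\}\in[1/(eB),eB].
\]
This statistic is symmetric and is unaffected by points of weight zero.

\emph{Smoothness.} Give $u$ the supremum norm and $w$ the $\ell^1$ norm. At the solution, all derivatives of $\Phi$ in $(u,w)$ of order at most nine have norm at most $K$. For the term $\chi$, this follows from the Fourier representation of $f$, since the $k$th derivative of $A\mapsto e^{i\omega A}$ on symmetric matrices has norm at most $|\omega|^k$. For the other terms it follows directly from (\ref{eqn:system}). By (\ref{eqn:stable}) and repeated implicit differentiation, $F$ is smooth on the closed simplex. Its partial derivatives of order at most nine are bounded by $K$, uniformly in $n$.

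\emph{Consistency.} Let the $x_i$ be independent draws from $P\otimes\nu$, and let $w=W^n$. Substitute the true bounded pair $(a,b)$ into the empirical system. Since $\E\sum w_i^2=2/(n+1)$, each weighted average in (\ref{eqn:system}) differs from its population value by $O(1/n)$ in mean square. This also holds at $h_i$ and $y_i$, where the one dependent summand contributes $O(w_i)$. In addition, $\chi\to0$ in probability. The residual therefore tends to zero in probability at $h$, at $y$ and in $\|\cdot\|_2$. By (\ref{eqn:stable}), $F\to q(y\cmid h)$ in probability, and so $U_nF\to q(y\cmid h)$.

\emph{The sampler.} Draw $N$ as in Proposition \ref{prop:debias}, and then draw $x_1,\ldots,x_N$ and $W^N$. Expand $(1-\A/\lambda)^4F$, and replace each term (\ref{eqn:terms}) by its partial derivative at indices drawn from $W^N$. Call the result $\Theta$. Proposition \ref{prop:debias} gives $\E\Theta=q(y\cmid h)$, and for $\lambda\geq1$ we always have $|\Theta-F|\leq K/\lambda$. Taking $\lambda=2eBK$ places $\Theta$ in $[1/(6B),3B]$, which proves the second assertion.

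For the first, propose $y\sim\nu$, accept it with probability $\Theta/(3B)$, and repeat with fresh draws until a proposal is accepted. The accepted value has density $q(\cdot\cmid h)$. The expected number of proposals is $3B$, and each uses $O(\lambda)$ draws on average. The arithmetic operations are counted in Appendix \ref{sec:time}.
\end{proof}

A product of independent estimators $\Theta$, one for each observation, is positive and unbiased for the outcome likelihood. It can therefore be used in the pseudo-marginal method \citep{ar09} to target the exact posterior, provided that bounds as in A3 are available on the support of the prior.

\begin{rmk}
Neither the bound on $q$ nor the dependence on $\gamma$ can be dropped. In Example \ref{exm:two}, take $\nu$ uniform, $c=0$ and risks $(1\mp\epsilon)/2$, with $\epsilon<1/2$. For $p>\epsilon$, the risk of a treated subject with $L=1$ is $(1+\epsilon/p)/2$.

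Near $p=2\epsilon$, A3 holds with $B=3$ and $\gamma=\epsilon$. Draws from $P$ under $p$ and $p'$ can be coupled to differ with probability at most $2|p-p'|$. The derivative of the risk at $p=2\epsilon$ has size $1/(8\epsilon)$, so any exact sampler needs at least $1/(16\gamma)$ draws on average there.

Moreover, no sampler is valid for all $p>\epsilon$. It would return $Y=0$ with positive probability after some finite sequence of draws, and the probability of that sequence does not vanish as $p\downarrow\epsilon$. This is the obstruction found by \citet{ko94}.
\end{rmk}

\section{Threshold Regimes} \label{sec:thr}

Suppose that a real marker $L_t$ is recorded at visits $t=1,\ldots,T$, and fix thresholds $x_1>\cdots>x_m$. Regime $j$ starts treatment at the first visit with $L_t<x_j$, and continues it thereafter. The outcome is measured after the last visit, and we prescribe its law $\mu_j$ under regime $j$. No bounds on densities are assumed in this section.

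The untreated marker path determines the starting time under each regime. This time is non-decreasing in $j$, so the regimes that share a starting time form a block of consecutive indices. For $0\leq i<k\leq m$, let $\omega_{ik}$ be the probability that $\{i+1,\ldots,k\}$ is a block. Finally, let
\[
\Delta=\sum_{j=1}^{m-1}\ \sup_E|\mu_{j+1}(E)-\mu_j(E)|
\]
be the length of the specification in total variation.

\begin{thm} \label{thm:thr}
\begin{enumerate}[(i)]
\item If $\Delta\leq T-1$, then $\mu_1,\ldots,\mu_m$ are coherent with some marker process. If they are coherent with some marker process, then $\Delta\leq T$. Neither constant can be improved uniformly over $m$ and the outcome space.
\item Suppose that $Y$ is binary with prescribed risks $\pi_1,\ldots,\pi_m$, and put $\pi_0=\pi_{m+1}=0$. These risks are coherent with a given marker process if and only if
\[
\sum_{i\in E}(\pi_{i+1}-\pi_i)\leq\sum_{i\in E,\ k\notin E,\ i<k}\omega_{ik}\qquad\text{for all }E\subseteq\{0,\ldots,m\}.
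\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) We first show that the laws are coherent with some marker process if and only if they are the margins of a random sequence $(Y_1,\ldots,Y_m)$ that changes value at most $T$ times.

Given a model, generate the untreated path, and then one continuation and outcome for each of the $T+1$ possible starting times, including `never'. Let $Y_j$ be the outcome for the starting time of regime $j$. This sequence has at most $T$ changes. Conversely, suppose that a random sequence changes just after positions $j_1<\cdots<j_k$, where $k\leq T$. Put $L_t=x_{j_t+1}$ for $t\leq k$, and $L_t=x_1$ afterwards. Let the outcome be $Y_{j_t}$ if treatment starts at a visit $t\leq k$, and $Y_m$ otherwise. Regime $j$ then produces $Y_j$, and conditioning on the markers gives an outcome kernel.

The expected number of changes is always at least $\Delta$, so $\Delta\leq T$ is necessary.

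Now let $\Delta\leq T-1$. Joining maximal couplings of consecutive laws gives a sequence with $\Delta$ changes on average. We must turn this into a bound that holds surely. Label each position by the maximal interval $I$ containing it on which the sequence is constant. It is enough to find a sequence of labels with the same one-dimensional margins and at most $T$ changes. We can then replace each label $I$ by one draw from the law of the original value on $I$, given that $I$ is a maximal interval.

There are finitely many label sequences, and the laws with at most $T-1$ changes on average form a rational polytope. By approximation and compactness, we may assume that the law is uniform on a list of $n$ sequences. Put a mark in each gap where a sequence changes, so that there are at most $n(T-1)$ marks. We will maintain the property that every change is marked.

If no sequence has more than $T$ marks, we are done. Otherwise, choose one with $k_0>T$ marks and another with at most $T-1$. For $k\in\{1,\ldots,k_0\}$, consider exchanging their tails at the $k$th marked gap of the first sequence, and marking that gap in both. This preserves the margins and adds at most one mark in total. The number of marks on the new first sequence is at most $T$ when $k=1$, and exceeds $T$ when $k=k_0$. It rises by at most one when $k$ rises by one, so it equals $T$ for some $k$. Make that exchange and set the first sequence aside. The other $n-1$ sequences carry at most
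\[
n(T-1)+1-T=(n-1)(T-1)
\]
marks, and induction on $n$ completes the construction.

For sharpness, $T+1$ distinct point masses are coherent and have $\Delta=T$. Next take $\mu_j=(1-\epsilon)\delta_0+\epsilon\delta_j$, for which $\Delta=(m-1)\epsilon$. A sequence with $Y_j\in\{0,j\}$ and at most $T$ changes has at most $T-1+\mathbb{I}(Y_1\neq0)+\mathbb{I}(Y_m\neq0)$ non-zero entries. Taking expectations, coherence requires $\Delta\leq T-1+\epsilon$. Choosing $m$ with $T-1+\epsilon<\Delta\leq T-1+2\epsilon$ gives incoherent specifications with $\Delta$ arbitrarily close to $T-1$.

(ii) A history that follows some regime determines the block of regimes that it follows. The risk within each block can therefore be chosen freely. Hence the specification is coherent if and only if
\[
\pi_j=\sum_{i<j\leq k}f_{ik}\quad(j=1,\ldots,m)\qquad\text{for some }0\leq f_{ik}\leq\omega_{ik}.
\]
Regard $f_{ik}$ as a flow along an edge $i\to k$ of capacity $\omega_{ik}$. These equations say that the net outflow from vertex $i$ is $\pi_{i+1}-\pi_i$. By the theorem of \citet{gale57}, net outflows that sum to zero are feasible if and only if their total over each set of vertices is at most the capacity of the edges leaving that set.
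\end{proof}

The condition in (ii) can be checked with one maximum flow computation. Part (i) shows that, unless $\Delta>T-1$, a threshold model can only be contradicted by information about the marker process or the outcomes. It is never self-contradictory.

\section{Discussion and Conclusion} \label{sec:disc}

When causal margins overlap, their range depends on the past. Our results show that the rest of the frugal approach survives. For a fixed past, the margins are part of a smooth and non-redundant parameterization, and the remaining dependence can be chosen freely. For discrete modifiers, exact simulation and likelihood-based inference are also available.

There are several limitations. We require bounded log-densities, which covers strictly positive models for categorical outcomes with bounded predictors, but excludes Gaussian location models on the whole line. Assumption A2 excludes continuous modifiers that are nested within one another. The sampler is proved only for discrete modifiers. Its constants have not been optimized, and we have not implemented it. Finally, we have treated an outcome measured after the last treatment. For a survival outcome the results can be applied one visit at a time, with the survivors as the past, but the resulting bound on the cost grows exponentially with the number of visits. Whether this growth can be avoided for overlapping regimes remains open.

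\appendix

\section{Running Time of the Sampler} \label{sec:time}

We charge unit cost for real arithmetic, comparisons, elementary functions and uniform variates. We also charge unit cost for draws from $P$ and $\nu$, and for evaluating $c$, $\varphi_j$, $\rho_j$ and the cut-off functions $s$ and $f$. As before, $K$ is at most a fixed power of $mB/\gamma$.

\emph{Drawing $N$.} The time at which the death process reaches $n$ has Laplace transform
\[
\ell_n(\lambda)=\prod_{i>n}\Big\{1+\frac{\lambda}{i(i-1)}\Big\}^{-1}
=\frac{\pi\lambda}{\cosh\big(\pi\sqrt{\lambda-1/4}\big)}\prod_{i=2}^n\Big\{1+\frac{\lambda}{i(i-1)}\Big\},
\]
where the second equality follows from the reflection formula for the Gamma function. Hence
\[
\Pr(N\leq n)=\sum_{k=0}^3\frac{(-\lambda)^k}{k!}\,\ell_n^{(k)}(\lambda).
\]
The four derivatives can be updated from $n$ to $n+1$ at constant cost, so inversion takes $O(N)$ operations. The weights $W^N$ are normalized exponential variates.

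\emph{Evaluating $F$.} Each operator $\Lambda$ is self-adjoint, and by (\ref{eqn:coercive}) its spectrum lies in $[1/K,K]$. The iteration $u\leftarrow u-\Phi(u)/K$ therefore contracts the error in $\|\cdot\|_2$ by a factor of $1-K^{-2}$. By the observation preceding (\ref{eqn:stable}), the error at each individual point contracts by the same factor, apart from an added term of at most $K$ times the error in $\|\cdot\|_2$. Each iteration costs $O(mN^2)$. The number $\chi$ can be found to accuracy $\eta$ from the eigenvalues of $\Gamma'$ in $K\log(2/\eta)$ operations, and by (\ref{eqn:stable}) a small error in it is magnified by at most $K$. So $F$ can be computed to accuracy $\eta$ in $KN^2\log(2/\eta)$ operations.

\emph{Deciding acceptance.} The estimator $\Theta$ involves a bounded number of partial derivatives of $F$, each of order at most eight. The ninth derivatives are bounded by $K$, so forward differences give $\Theta$ to accuracy $\eta$ in $KN^2\log(2/\eta)$ operations. We compare $\Theta/(3B)$ with a uniform variate, using accuracies $2^{-1},2^{-2},\ldots$ until the comparison is decided. The decision is exact, and stage $k$ is reached with probability $O(2^{-k})$. One proposal therefore has expected cost at most $K\,\E N^2$, which is polynomial by Proposition \ref{prop:debias}. Wald's identity multiplies this by $3B$, and this completes the proof of Theorem \ref{thm:sim}.

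\end{document}
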